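# Free knot splines for diffusion processes: a proof without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximum likelihood estimation of the drift coefficient of a diffusion type process by tensor product splines whose knots are chosen from the data. We give a short proof of the theorem of Stone and Huang (2003) on the rate of convergence of this estimator. The unit balls of all the admissible spline spaces lie in a single ellipsoid, so one second moment calculation controls the estimation error for all knot positions at once. The choice of knots is then handled by one union bound. The proof needs weaker conditions than the original one. It also removes the logarithmic factor from the rate when at least two coordinates each have at least of the order of $\log n$ knots.

*MSC:* primary 62G20; secondary 62M05, 41A15

*Keywords:* Drift coefficient; Free knot splines; Inverse inequality; Rates of convergence; Stochastic integrals

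## 1. Introduction

When many independent paths of a diffusion type process are observed, its drift can be estimated by maximizing the likelihood over a space of splines. With prescribed knots this space is linear, and the analysis resembles that of least squares. With knots chosen from the data, a continuum of linear spaces has to be controlled simultaneously.

Stone and Huang (2003), abbreviated below as SH (2003), did this for a drift depending on time and on covariates. Their main result, Theorem 2.3, concerns spline spaces of dimension $N_n$ and a sample of $n$ paths. It shows that the squared estimation error is of order $N_n/n$ uniformly in the knots. It also shows that the selected knots achieve the order of the best squared approximation error, up to a term of order $N_n\log n/n$. The proof contains three chaining arguments (Lemmas 3.3, 4.2 and 4.3 there). It also draws its general rate theorems, and a uniform comparison of empirical and theoretical norms, from Stone and Huang (2002). That paper extends the theory of Huang (2001) to free knots; see also Hansen et al. (2006, Chapter 12).

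In this paper we prove the whole theorem directly. We quote only classical properties of B-splines, the Itô isometry, and the supermartingale property of stochastic exponentials. The main observation is that the mesh condition of SH (2003) yields an inverse inequality whose constant does not depend on the knots. Every admissible spline therefore has a Sobolev norm, suitably scaled, that is comparable to its $L_2$ norm. The noise can then be measured by a single random variable $\xi_n$ that does not involve the knots and satisfies $E\xi_n^2\lesssim N_n/n$. This variable gives the continuity of the likelihood in the knots, the comparison of norms, and the bound on the estimation error.

The individual tools are known. The closest precedent is the work of Eggermont and LaRiccia (2006, Lemma 1 and Section 4) on smoothing splines. They bound random sums by duality in a scaled Sobolev space and compare norms through a product inequality. Huang and Su (2021) use related eigenvalue sums for penalized splines, in a theory that covers diffusion type processes. In those papers the Sobolev norm comes from a penalty, while here it comes from the restriction on the knots. Combining a fractional moment of the likelihood ratio with a union bound is also standard; see Barron and Cover (1991) and Wong and Shen (1995). So is an error bound that adds the dimension of a model to the logarithm of the number of models (Barron et al., 1999). Our contribution is the reduction of the free knot problem to these tools. For other drift estimators based on independent paths, see Comte and Genon-Catalot (2020) and Comte and Marie (2025).

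Section 2 states the results, Section 3 contains four lemmas, and Section 4 proves the theorem. Appendix A, which is not needed for the theorem, treats a fixed estimation space.

We use the following notation. The relation $a\lesssim b$ means that $a\le cb$ for a constant $c$ that does not depend on $n$, the knots, the data, or the functions being quantified over. We write $a\asymp b$ if also $b\lesssim a$. For random variables, $V_n=O_P(b_n)$ means that $\lim_{c\to\infty}\limsup_nP(|V_n|>cb_n)=0$. The stronger relation $V_n=\bar O_P(b_n)$ means that $P(|V_n|>cb_n)\to0$ for some fixed $c$.

## 2. Statement of results

### 2.1. Setup

The model and the three assumptions are those of SH (2003). Let
$$dY(t)=\eta(t,\boldsymbol X(t))\,dt+\sigma(t)\,dW(t),\qquad 0\le t\le\tau,$$
where $W$ is a Wiener process. The known process $\sigma$ and the $L$-dimensional covariate process $\boldsymbol X$ are predictable. A predictable process $Z$ with values in $\{0,1\}$ indicates the times of observation. It vanishes whenever $\boldsymbol X(t)$ is outside a fixed compact rectangle $\mathscr X$. The unknown function $\eta$ is defined on $\mathscr U=[0,\tau]\times\mathscr X=\prod_{l=0}^L[a_l,b_l]$.

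Given $n$ independent copies of these processes, the normalized log-likelihood of a bounded Borel function $h$ on $\mathscr U$ is
$$\ell(h)=\frac1n\sum_{i=1}^n\left\{\int_0^\tau Z_i(t)\frac{h(t,\boldsymbol X_i(t))}{\sigma_i^2(t)}\,dY_i(t)-\frac12\int_0^\tau Z_i(t)\frac{h^2(t,\boldsymbol X_i(t))}{\sigma_i^2(t)}\,dt\right\}.$$
Put $\Lambda(h)=E\ell(h)$.

**Assumption 2.1.** The function $\eta$ is bounded in absolute value by a constant $M_0$.

**Assumption 2.2.** Whenever $Z(t)=1$, we have $M_1\le\sigma^{-2}(t)\le M_2$, where $M_1$ and $M_2$ are positive constants.

**Assumption 2.3.** The measure $A\mapsto E\int_0^\tau Z(t)\,\mathrm{ind}((t,\boldsymbol X(t))\in A)\,dt$ lies between two positive multiples of Lebesgue measure on $\mathscr U$.

### 2.2. Spline estimation: free knots

For $0\le l\le L$, fix an order $m_l\ge2$. Let $J_l\ge1$ be a number of knots, which may depend on $n$, and put $N_{nl}=J_l+m_l$. Extend a knot sequence $a_l<\gamma_{l1}\le\dots\le\gamma_{lJ_l}<b_l$ by setting $\gamma_{lj}=a_l$ for $j\le0$ and $\gamma_{lj}=b_l$ for $j>J_l$. We require the spans $\Delta_{lj}=\gamma_{l,j-1}-\gamma_{l,j-m_l}$, $2\le j\le N_{nl}$, to be positive.

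Given constants $\bar M_l\ge1$, let $\Gamma$ be the set, assumed nonempty, of all arrays $\gamma=(\gamma_{lj})$ satisfying the mesh condition
$$\max_j\Delta_{lj}\le\bar M_l\min_j\Delta_{lj},\qquad 0\le l\le L.\tag{2.1}$$
Repeated knots are allowed. Let $\mathbb G_\gamma$ be the tensor product of the univariate spline spaces with these orders and knots. Its dimension and its number of free knots are
$$N_n=\prod_lN_{nl}\qquad\text{and}\qquad J=\sum_lJ_l\le N_n.$$

Stochastic integrals are defined only up to null sets. As in SH (2003), we use the version of $\ell$ that is continuous in the knots and the B-spline coefficients. Lemma 3.3 constructs it, and by separability any two such versions agree outside a single null set.

Let $\bar\eta_\gamma$ and $\hat\eta_\gamma$ maximize $\Lambda$ and $\ell$, respectively, over $\mathbb G_\gamma$. Let $\hat\gamma$ be any maximizer of $\ell(\hat\eta_\gamma)$ over $\Gamma$. Set $\rho_{n\gamma}=\inf_{g\in\mathbb G_\gamma}\|g-\eta\|_\infty$ and $\rho_n=\sup_{\gamma\in\Gamma}\rho_{n\gamma}$.

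**Condition 2.1.** $N_n^2/n\to0$ and $N_n^{1/2}\rho_n\to0$.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 and Condition 2.1 be satisfied, and fix $M_0'>M_0$.*

(i) *The function $\bar\eta_\gamma$ exists and is unique for every knot array, whether or not (2.1) holds. Uniformly over $\gamma\in\Gamma$, we have $\|\bar\eta_\gamma-\eta\|_{L_2}\lesssim\rho_{n\gamma}$ and, for large $n$, $\|\bar\eta_\gamma\|_\infty\le M_0'$.*

(ii) *With probability tending to one, simultaneously for all $\gamma\in\Gamma$, the estimate $\hat\eta_\gamma$ exists, is unique and satisfies $\|\hat\eta_\gamma\|_\infty\le M_0'$. Furthermore,*
$$\sup_{\gamma\in\Gamma}\|\hat\eta_\gamma-\bar\eta_\gamma\|_{L_2}^2=O_P(N_n/n).$$

(iii) *With probability tending to one, $\hat\gamma$ exists. It satisfies*
$$\|\bar\eta_{\hat\gamma}-\eta\|_{L_2}^2=O_P\Big(\inf_{\gamma\in\Gamma}\rho_{n\gamma}^2+\frac{N_n}n\Big)+\bar O_P\Big(\frac{J\log n}n\Big)\tag{2.2}$$
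*and, in particular,*
$$\|\bar\eta_{\hat\gamma}-\eta\|_{L_2}^2=O_P\Big(\inf_{\gamma\in\Gamma}\rho_{n\gamma}^2\Big)+\bar O_P\Big(\frac{N_n\log n}n\Big).\tag{2.3}$$

Parts (i) and (ii) together with (2.3) are the conclusions of SH (2003, Theorem 2.3). That theorem assumes $N_n^2/n\to0$ and, for some $c>1/2$, both $N_n^{1/2-c}\lesssim(\log n)^{-1/2}$ and $\rho_{n\gamma}\lesssim N_n^{-c}$ on a class of knots containing $\Gamma$. These hypotheses give $N_n^{1/2}\rho_n\lesssim(\log n)^{-1/2}$, so they imply Condition 2.1.

Part (ii) and (2.2) have the following immediate consequence.

**Corollary 2.1.** *If in addition $J\log n\lesssim N_n$, then*
$$\|\hat\eta_{\hat\gamma}-\eta\|_{L_2}^2=O_P\Big(\inf_{\gamma\in\Gamma}\rho_{n\gamma}^2+\frac{N_n}n\Big).$$

This is the bound that SH (2003, Section 2.3) single out as desirable but leave unproved. The extra hypothesis holds if $N_{nl}\gtrsim\log n$ for two values of $l$, because then $N_n/N_{nl}\gtrsim\log n$ for every $l$. It therefore covers the usual case in which there is at least one covariate and each $N_{nl}$ grows like a power of $n$.

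**Remark.** We do not settle whether the logarithm is needed when only one coordinate has many knots. Without a mesh condition it is in general unavoidable in univariate regression (Shen et al., 2020). Also, SH (2003, Theorem 2.2) separately assert that $\hat\gamma$ exists almost surely for each $n$. We neither use nor reprove that assertion, since existence with probability tending to one suffices for the rates.

## 3. Preliminary lemmas

Assumptions 2.1–2.3 are in force from now on. We identify $\mathscr U$ with $[0,1]^{L+1}$ by relabeling each argument affinely. This preserves (2.1) and multiplies the $L_2$ norm by a constant.

### 3.1. Inner products and the likelihood ratio

For bounded $h$, put
$$Q_i(h)=\int_0^\tau Z_i(t)\frac{h(t,\boldsymbol X_i(t))}{\sigma_i^2(t)}\,dt,\qquad I_i(h)=\int_0^\tau Z_i(t)\frac{h(t,\boldsymbol X_i(t))}{\sigma_i(t)}\,dW_i(t).$$
Then $|Q_i(h)|\le M_2\tau\|h\|_\infty$, and $I_i(h)$ is the terminal value of a continuous martingale with total quadratic variation $Q_i(h^2)$.

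Define $\langle f,g\rangle_n=n^{-1}\sum_iQ_i(fg)$ and $\langle f,g\rangle=EQ_1(fg)$, with associated seminorms $\|\cdot\|_n$ and $\|\cdot\|$. By Assumptions 2.2 and 2.3, $\|h\|\asymp\|h\|_{L_2}$. The two sources of noise are
$$\omega_n(h)=\frac1n\sum_iI_i(h),\qquad \nu_n(h)=\frac1n\sum_i\{Q_i(h)-EQ_i(h)\}.$$
Independence and the Itô isometry give
$$E\,\omega_n(h)^2=\|h\|^2/n,\qquad E\,\nu_n(h)^2\lesssim\|h\|_\infty^2/n.\tag{3.1}$$
Substituting for $dY_i$ in the log-likelihood, we find that
$$\ell(h)=\omega_n(h)+\langle h,\eta\rangle_n-\tfrac12\|h\|_n^2,\qquad \Lambda(h)=\tfrac12\|\eta\|^2-\tfrac12\|h-\eta\|^2.\tag{3.2}$$

**Lemma 3.1.** *There is a constant $\kappa>0$ such that, for every nonrandom $h$ with $\|h\|_\infty\le1$,*
$$E\exp\Big(\frac n4\{\ell(\eta+h)-\ell(\eta)\}\Big)\le\exp(-\kappa n\|h\|^2).$$

**Proof.** Write $I=I_1(h)$ and $Q=Q_1(h^2)$. By (3.2), $n\{\ell(\eta+h)-\ell(\eta)\}$ is a sum of $n$ independent copies of $I-Q/2$. Choose $\kappa>0$ so that $e^{-x/8}\le1-2\kappa x$ on $[0,M_2\tau]$. The stochastic exponential is a supermartingale, so $Ee^{I/2-Q/8}\le1$. The Cauchy–Schwarz inequality now gives
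$$Ee^{I/4-Q/8}\le\big(Ee^{I/2-Q/8}\big)^{1/2}\big(Ee^{-Q/8}\big)^{1/2}\le(1-2\kappa\|h\|^2)^{1/2}\le e^{-\kappa\|h\|^2}.$$
Raise this to the $n$th power. □

### 3.2. Spline inequalities

Consider one coordinate, and abbreviate $m=m_l$, $K=N_{nl}$, $t_j=\gamma_{lj}$ and $\Delta_j=\Delta_{lj}$. Let $B_1,\dots,B_K$ be the B-spline basis, where $B_j$ has knots $t_{j-m},\dots,t_j$. These functions are nonnegative and sum to one. We use three classical facts, all valid for repeated knots; see de Boor (1976) or DeVore and Lorentz (1993, Chapter 5).

* *Stability.* If $g=\sum_j\beta_jB_j$, then $\max_j|\beta_j|\lesssim\|g\|_\infty$ and $\sum_j(t_j-t_{j-m})\beta_j^2\lesssim\|g\|_{L_2}^2$. The constants depend only on $m$.
* *Differentiation.* For $2\le j\le K$, the function $F_j=B_j+\dots+B_K$ is Lipschitz, vanishes at $0$, and has derivative $(m-1)B_j^-/\Delta_j$. Here $B_j^-$ is the B-spline of order $m-1$ with knots $t_{j-m},\dots,t_{j-1}$. The $B_j^-$ are nonnegative and sum to one almost everywhere.
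* *The formula of Curry and Schoenberg (1966).* The derivative $F_j'$ is the probability density of $\sum_{r=1}^m\theta_rt_{j-r}$, where $\theta$ is uniformly distributed on the simplex $\{\theta_r\ge0,\ \sum_r\theta_r=1\}$.

Denote the tensor product B-splines by $B_{\gamma j}$, $1\le j\le N_n$. For $S\subset\{0,\dots,L\}$, define the scaled mixed derivative
$$\partial_S=\prod_{l\in S}\frac1{N_{nl}}\frac\partial{\partial u_l}.$$
The next lemma collects known estimates; for part (b), compare Stone and Huang (2002, Lemma A.1). We include the proof.

**Lemma 3.2.** *The set $\Gamma$ is compact, and the following hold for $\gamma,\gamma'\in\Gamma$ and $g=\sum_j\beta_jB_{\gamma j}$.*

(a) *$\|\partial_Sg\|_{L_p}\lesssim\|g\|_{L_p}$ for every $S$ and for $p=2,\infty$.*

(b) *$\max_j|\beta_j|\lesssim\|g\|_\infty$, and $\|B_{\gamma j}-B_{\gamma'j}\|_\infty\lesssim N_n|\gamma-\gamma'|_\infty$ for every $j$.*

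**Proof.** We first treat one coordinate. The $K-1$ spans $\Delta_j$ sum to $m-1$, so (2.1) gives $\Delta_j\asymp1/K$. The first and last spans are the distances from the extreme interior knots to the endpoints. Hence the strict inequalities defining $\Gamma$ persist under limits, and $\Gamma$ is compact.

It also follows that $t_j-t_{j-m}\gtrsim1/K$ and $\sum_{j\ge2}F_j'\lesssim K$. Since $g'=\sum_{j\ge2}(\beta_j-\beta_{j-1})F_j'$, stability yields $\|g'\|_{L_\infty}\lesssim K\|g\|_\infty$. By the Cauchy–Schwarz inequality and $\int F_j'=1$, it also yields
$$\int(g')^2\lesssim K\int\sum_{j\ge2}(\beta_j-\beta_{j-1})^2F_j'\lesssim K\sum_j\beta_j^2\lesssim K^2\int g^2.$$

Suppose that each knot moves by at most $\delta$. Then so does the random variable $\sum_r\theta_rt_{j-r}$. Its density is $O(K)$, so its distribution function $F_j$ changes uniformly by $O(K\delta)$. The same is then true of $B_j=F_j-F_{j+1}$, where $F_1=1$ and $F_{K+1}=0$.

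For tensor products, apply the derivative and coefficient bounds in each variable in turn, with the other variables fixed, using Fubini's theorem when $p=2$. Finally, $B_{\gamma j}$ is a product of $L+1$ factors with values in $[0,1]$, so its change is at most the sum of their changes. □

### 3.3. Second moment argument

Let $\phi_0=1$ and $\phi_r(x)=\sqrt2\cos(\pi rx)$ for $r\ge1$. The functions $e_k(u)=\prod_l\phi_{k_l}(u_l)$, $k\in\{0,1,\dots\}^{L+1}$, form a uniformly bounded orthonormal basis of $L_2(\mathscr U)$. Write $f_k=\int fe_k$, and define
$$w_k=\prod_{l=0}^L\Big(1+\frac{k_l^2}{N_{nl}^2}\Big),\qquad\|f\|_*^2=\sum_kw_kf_k^2.$$
Let $\mathbb H$ be the space of continuous functions with $\|f\|_*<\infty$. Neither the space nor its norm depends on the knot positions.

**Lemma 3.3.** *For $f\in\mathbb H$, put $[f]=\|f\|_{L_2}^{1/4}\|f\|_*^{3/4}\le\|f\|_*$. Then $\|f\|_\infty\lesssim N_n^{1/2}[f]$. Moreover, there are a version of $\omega_n$ that is linear on $\mathbb H$ and a random variable $\xi_n\ge0$ with $E\xi_n^2\lesssim N_n/n$ such that, almost surely,*
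$$\max\{|\omega_n(f)|,\ |\nu_n(f)|,\ |\nu_n(\eta f)|\}\le\xi_n[f]\qquad\text{for all }f\in\mathbb H.\tag{3.3}$$

**Proof.** Comparison with an integral gives
$$\sum_kw_k^{-3/4}\le\prod_l\Big(1+N_{nl}\int_0^\infty(1+x^2)^{-3/4}\,dx\Big)\lesssim N_n.$$
By Hölder's inequality, $\sum_kw_k^{3/4}f_k^2\le[f]^2$. Hence, for any real numbers $z_k$,
$$\sum_k|f_kz_k|\le[f]\Big(\sum_kw_k^{-3/4}z_k^2\Big)^{1/2}.\tag{3.4}$$
Taking $z_k=1$ shows that $\sum_kf_ke_k$ converges uniformly to $f$ and that $\|f\|_\infty\lesssim N_n^{1/2}[f]$. Now set
$$\xi_n^2=\sum_kw_k^{-3/4}\{\omega_n(e_k)^2+\nu_n(e_k)^2+\nu_n(\eta e_k)^2\}.$$
By (3.1), $E\xi_n^2\lesssim N_n/n$.

Since $\nu_n$ is continuous in the supremum norm, $\nu_n(f)$ and $\nu_n(\eta f)$ can be computed term by term, and (3.4) bounds them as claimed. On the event $\{\xi_n<\infty\}$, the series $\sum_kf_k\omega_n(e_k)$ converges absolutely for all $f\in\mathbb H$ and obeys the same bound. For each fixed $f$ it converges to $\omega_n(f)$ in mean square, by (3.1). We take this series as our version of $\omega_n$. □

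**Lemma 3.4.** *For $\gamma\in\Gamma$ and $f,g\in\mathbb G_\gamma$,*
$$\|fg\|_*\lesssim\|f\|_\infty\|g\|,\qquad\|g\|_*\lesssim\|g\|,\qquad\|g\|_\infty\lesssim N_n^{1/2}\|g\|.\tag{3.5}$$

**Proof.** Put $h=fg$, which is a linear combination of products of univariate Lipschitz functions. Fix $S$. For those $k$ with $k_l\ge1$ for all $l\in S$, form $e_k^S$ from $e_k$ by changing cosines to sines in the coordinates in $S$. These functions are orthonormal. The sines vanish at $0$ and $1$, so integration by parts gives
$$\int(\partial_Sh)\,e_k^S=h_k\prod_{l\in S}\Big(-\frac{\pi k_l}{N_{nl}}\Big).$$
Expanding the product that defines $w_k$ and applying Bessel's inequality, we get
$$\|h\|_*^2=\sum_S\sum_kh_k^2\prod_{l\in S}\frac{k_l^2}{N_{nl}^2}\le\sum_S\|\partial_Sh\|_{L_2}^2.$$
By the product rule and Lemma 3.2(a),
$$\|\partial_Sh\|_{L_2}\le\sum_{R\subset S}\|\partial_Rf\|_{L_\infty}\|\partial_{S\setminus R}\,g\|_{L_2}\lesssim\|f\|_\infty\|g\|.$$
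This proves the first inequality. The second is the case $f=1$, and the third then follows from Lemma 3.3. □

By Lemma 3.2(b) and (3.5), $[B_{\gamma j}-B_{\gamma'j}]\to0$ as $\gamma'\to\gamma$. Thus (3.3) shows that $\omega_n(B_{\gamma j})$ is continuous in $\gamma$, so our version of $\ell$ is the one specified in Section 2.2.

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1(i)

By (3.2), the unique maximizer of $\Lambda$ over $\mathbb G_\gamma$ is $\bar\eta_\gamma=\Pi_\gamma\eta$, where $\Pi_\gamma$ is the orthogonal projection onto $\mathbb G_\gamma$ for $\langle\cdot,\cdot\rangle$. This does not require (2.1).

Choose $g\in\mathbb G_\gamma$ with $\|\eta-g\|_\infty=\rho_{n\gamma}$. Then
$$\|\eta-\bar\eta_\gamma\|^2+\|\bar\eta_\gamma-g\|^2=\|\eta-g\|^2\lesssim\rho_{n\gamma}^2.$$
Applying (3.5) to $\bar\eta_\gamma-g$, we obtain
$$\sup_{\gamma\in\Gamma}\|\bar\eta_\gamma-\eta\|_\infty\lesssim N_n^{1/2}\rho_n\to0.\tag{4.1}$$
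These two displays prove (i). □

### 4.2. Proof of Theorem 2.1(ii)

Let $\Omega_n=\{N_n^{1/2}\xi_n\le\varepsilon\}$, where $\varepsilon>0$ is a small constant. By Markov's inequality, $P(\Omega_n^c)\lesssim N_n^2/(n\varepsilon^2)\to0$. We work on $\Omega_n$, and all bounds below hold for every $\gamma\in\Gamma$.

For $g\in\mathbb G_\gamma$, (3.3) and (3.5) give
$$\big|\|g\|_n^2-\|g\|^2\big|=|\nu_n(g^2)|\lesssim\xi_n\|g\|_\infty\|g\|\lesssim\varepsilon\|g\|^2.$$
For small $\varepsilon$ we therefore have $\frac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2$. So $\ell$ is a strictly concave quadratic function on $\mathbb G_\gamma$. Its unique maximizer is determined by
$$\langle\hat\eta_\gamma,g\rangle_n=\omega_n(g)+\langle\eta,g\rangle_n,\qquad g\in\mathbb G_\gamma.$$

Take $g=\hat\eta_\gamma-\bar\eta_\gamma$. Since $\langle\eta-\bar\eta_\gamma,g\rangle=0$, this equation becomes
$$\|g\|_n^2=\omega_n(g)+\nu_n(\eta g)-\nu_n(\bar\eta_\gamma g).\tag{4.2}$$
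By (3.3), (3.5) and the bound $\|\bar\eta_\gamma\|_\infty\lesssim1$, the right side is $\lesssim\xi_n\|g\|$. Consequently,
$$\|\hat\eta_\gamma-\bar\eta_\gamma\|\lesssim\xi_n,\qquad\ell(\hat\eta_\gamma)-\ell(\bar\eta_\gamma)=\tfrac12\|\hat\eta_\gamma-\bar\eta_\gamma\|_n^2\lesssim\xi_n^2.\tag{4.3}$$
The stated rate follows because $E\xi_n^2\lesssim N_n/n$.

Finally, (3.5) gives $\|\hat\eta_\gamma-\bar\eta_\gamma\|_\infty\lesssim N_n^{1/2}\xi_n\le\varepsilon$. Together with (4.1), this shows that $\|\hat\eta_\gamma\|_\infty\le M_0'$ when $\varepsilon$ is small and $n$ is large. □

### 4.3. Proof of Theorem 2.1(iii)

*Existence.* On $\Omega_n$, the matrix $A_\gamma$ with entries $\langle B_{\gamma i},B_{\gamma j}\rangle_n$ is invertible, and $\ell(\hat\eta_\gamma)=\frac12v_\gamma^TA_\gamma^{-1}v_\gamma$, where $v_{\gamma j}=\omega_n(B_{\gamma j})+\langle\eta,B_{\gamma j}\rangle_n$. This is a continuous function on the compact set $\Gamma$, so $\hat\gamma$ exists.

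*A union bound.* Take $n$ so large that $N_n^2\le n$ and the left side of (4.1) is at most one. Put
$$r(\gamma)=\|\bar\eta_\gamma-\eta\|^2,\qquad D(\gamma)=\ell(\bar\eta_\gamma)-\ell(\eta),\qquad\Psi(\gamma)=\tfrac14D(\gamma)+\kappa r(\gamma).$$
By (3.2),
$$D(\gamma)=\omega_n(\bar\eta_\gamma)-\omega_n(\eta)-\tfrac12\|\bar\eta_\gamma-\eta\|_n^2.\tag{4.4}$$

Divide $[0,1]^J$ into $n^{6J}$ cubes of side $n^{-6}$. Form $\Gamma_0$ by choosing one point of $\Gamma$ from each cube that meets $\Gamma$. Lemma 3.1 says that $Ee^{n\Psi(\gamma)}\le1$ for each $\gamma$. By Markov's inequality, the event
$$\Omega_n'=\Big\{\max_{\gamma\in\Gamma_0}\Psi(\gamma)\le\frac{(6J+1)\log n}n\Big\}$$
therefore has probability at least $1-1/n$.

*Passage from $\Gamma_0$ to $\Gamma$.* Let $\gamma,\gamma'\in\Gamma$ and $\delta=|\gamma-\gamma'|_\infty$. For $g=\sum_j\beta_jB_{\gamma j}$, Lemma 3.2(b) and (3.5) give
$$\Big\|g-\sum_j\beta_jB_{\gamma'j}\Big\|\lesssim N_n^2\delta\|g\|_\infty\lesssim N_n^3\delta\|g\|.$$
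Thus $(1-\Pi_{\gamma'})\Pi_\gamma$ has operator norm $\lesssim N_n^3\delta$. Exchanging $\gamma$ and $\gamma'$ and taking adjoints gives the same bound for $\Pi_{\gamma'}(1-\Pi_\gamma)$. The difference of these two operators is $\Pi_\gamma-\Pi_{\gamma'}$, so
$$\|\bar\eta_\gamma-\bar\eta_{\gamma'}\|\lesssim N_n^3|\gamma-\gamma'|_\infty.\tag{4.5}$$

Given $\gamma\in\Gamma$, choose $\gamma'\in\Gamma_0$ in the same cube, and put $f=\bar\eta_\gamma-\bar\eta_{\gamma'}$. Then $\|f\|\lesssim n^{-4}$ by (4.5), and $\|f\|_*\le\|\bar\eta_\gamma\|_*+\|\bar\eta_{\gamma'}\|_*\lesssim1$ by (3.5). Hence $[f]\lesssim1/n$. By (4.4) and Lemma 3.3, on $\Omega_n$,
$$|\Psi(\gamma)-\Psi(\gamma')|\lesssim|\omega_n(f)|+\|f\|_\infty\lesssim\frac{\xi_n+N_n^{1/2}}n\lesssim\frac{N_n}n.$$
It follows that, on $\Omega_n\cap\Omega_n'$,
$$\sup_{\gamma\in\Gamma}\Psi(\gamma)\lesssim\frac{J\log n+N_n}n.\tag{4.6}$$

*Comparison with the best knots.* By (4.5), the function $r$ attains its minimum over $\Gamma$ at some nonrandom $\gamma^*$. By part (i), $r(\gamma^*)\lesssim\inf_\gamma\rho_{n\gamma}^2$. From (4.4) and (3.1),
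$$E|D(\gamma^*)|\le\{r(\gamma^*)/n\}^{1/2}+\tfrac12r(\gamma^*)\le r(\gamma^*)+1/n.\tag{4.7}$$

The definition of $\hat\gamma$ gives $\ell(\hat\eta_{\hat\gamma})\ge\ell(\bar\eta_{\gamma^*})$. Hence, by (4.3),
$$D(\gamma^*)-D(\hat\gamma)\le\ell(\hat\eta_{\hat\gamma})-\ell(\bar\eta_{\hat\gamma})\lesssim\xi_n^2.$$
Insert this and (4.6) into the identity $\kappa r(\hat\gamma)=\Psi(\hat\gamma)-\frac14D(\hat\gamma)$. On $\Omega_n\cap\Omega_n'$, every maximizer $\hat\gamma$ then satisfies
$$r(\hat\gamma)\lesssim\frac{J\log n}n+\Big\{\frac{N_n}n+\xi_n^2+|D(\gamma^*)|\Big\}.$$

By (4.7) and Lemma 3.3, the expression in braces can be written as $U_n(\inf_\gamma\rho_{n\gamma}^2+N_n/n)$, where $U_n\ge0$ and $EU_n\lesssim1$. Since $P(\Omega_n\cap\Omega_n')\to1$, this proves (2.2). Since $J\le N_n$ and $P(U_n>\log n)\to0$, it also proves (2.3). □

## Appendix A. Fixed estimation spaces

For completeness we recover SH (2003, Theorem 2.1) by the standard orthonormal basis calculation for least squares.

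Let $\mathbb G$ be an $N_n$-dimensional space of bounded functions on which $\|\cdot\|_{L_2}$ is a norm. Put $A_n=\sup_{g\in\mathbb G,\,g\ne0}\|g\|_\infty/\|g\|_{L_2}$ and $\rho_n=\inf_{g\in\mathbb G}\|g-\eta\|_\infty$. Suppose that $A_n\rho_n\to0$ and $A_n^2N_n/n\to0$. As in Section 4.1, the unique maximizer $\bar\eta$ of $\Lambda$ is the projection of $\eta$, and $\|\bar\eta-\eta\|\lesssim\rho_n$.

Let $(\varphi_j)$ be an orthonormal basis of $\mathbb G$ for $\langle\cdot,\cdot\rangle$, and put $T=Q_1(\sum_j\varphi_j^2)$. Then $ET=N_n$. Also $T\lesssim A_n^2$, because $\sum_j\varphi_j(u)^2=\sup_{\|g\|=1}g(u)^2$. Using $Q_1(fg)^2\le Q_1(f^2)Q_1(g^2)$, we obtain
$$E\sum_{i,j}\nu_n(\varphi_i\varphi_j)^2\le\frac{ET^2}n\lesssim\frac{A_n^2N_n}n\to0$$
and
$$E\sum_j\{\omega_n(\varphi_j)+\nu_n((\eta-\bar\eta)\varphi_j)\}^2\lesssim\frac{N_n+A_n^2\rho_n^2}n\lesssim\frac{N_n}n.$$

By the first bound, with probability tending to one, $\|g\|_n^2\ge\frac12\|g\|^2$ on $\mathbb G$, and so $\ell$ has a unique maximizer $\hat\eta$. The second bound, the identity (4.2) and the Cauchy–Schwarz inequality then give $\|\hat\eta-\bar\eta\|^2=O_P(N_n/n)$. Therefore $\|\hat\eta-\eta\|_{L_2}^2=O_P(N_n/n+\rho_n^2)$. This rate tends to zero because $A_n$ is bounded away from zero.
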